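# Sharp coupling of penalty and time step in kernel-based potential mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the weight $\lambda$ of a terminal maximum mean discrepancy (MMD) penalty may grow when a potential mean-field game is simulated by the Euler–Maruyama scheme with step $h$. For a class of smooth kernels, the discrete values converge to the terminal-constrained value for every feasible target if and only if $\lambda=O(h^{-2}\log^2(1/h))$. For the Gaussian kernel and targets such as the uniform law on a ball or a box, there is a sharp transition at a weight $\lambda_*$ with $\log\lambda_*\asymp h^{-1/4}\log(1/h)$. Below it, the optimal terminal laws converge in total variation. Above it, they become asymptotically singular to the target and the control energy diverges, although the continuous problem has finite value. In dimension one the energy is then asymptotic to $\frac{\sigma^2}{4}\log(1/h)$, where $\sigma$ is the diffusion coefficient. Adding noise of variance $\sigma^2h$ to the target samples removes every restriction on $\lambda$.

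## 1 Introduction

A potential mean-field game (MFG) [9] with a prescribed terminal law is a stochastic control problem: one steers $dX_t=u\,dt+\sigma\,dB_t$ from $\mu_0$ to $\mu$ at the least kinetic and interaction cost. Without interaction it is the Schrödinger bridge problem. Nakano [15] replaces the constraint by the MMD penalty $\lambda\gamma_K(\mathcal L(X_T),\mu)^2$ and proves that the penalized values tend to the constrained value $H_c^*$ as $\lambda\to\infty$. He also gives conditions linking $\lambda$ to the batch size and to the number of random features. These results are in continuous time. The algorithm uses Euler–Maruyama paths, and its discretization error is left aside in [15].

Because the estimators of [15] are unbiased, the batch size and the feature count disappear from the expected training loss. The time step $h$ remains. The last Brownian increment arrives after the last control decision, so the terminal MMD cannot fall below
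$$
\delta_h:=\inf_{\eta\in\mathcal P(\mathbb R^d)}\gamma_K\big(\eta*\mathcal N(0,\sigma^2hI_d),\,\mu\big).\tag{1.1}
$$
We ask how large $\lambda$ may be for a given $h$, and what the optimal controls do when it is larger.

One might expect an oversized penalty to add the constant $\lambda\delta_h^2$ to the loss and return a slightly blurred target. This fails already for the uniform law on an interval. Heuristically, the Gaussian MMD matches moments in increasing order. A polynomial of degree $n$ resolves distance $n^{-2}$ at an endpoint, so matching stops when $n^{-2}\approx\sqrt h$. The best mixture then has about $h^{-1/4}$ components, each of width $\sqrt h$. A defect at the endpoints thus turns the density into a comb across the whole interval.

**Relation to existing work.** Soft terminal constraints and their large-penalty limits are studied in continuous time in [2, 6, 12, 14, 15]. Jiang, Xu and Zhang [7] find a logarithmic divergence for transport penalties, in a setting where the marginals are atomic and the limit problem is infeasible. Here the limit problem is feasible. That a discrete-time control cannot act on the last noise increment is well known; see, e.g., [8]. We know of no earlier sharp condition on $(\lambda,h)$.

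Several ingredients have precedents. Lindsay [10] bounds the component variance of a normal mixture through positivity of deconvolved moments, and moment matching is a standard way to approximate Gaussian mixtures [13]. For MMD quantization on the line with error $\delta$, Logarajah, Knoblauch and Sharrock [11] obtain the scale $\log(1/\delta)/\log\log(1/\delta)$ by counting zeros. They also bound a Lagrange multiplier through the $L^1$ norm and Fourier transform of the witness function, an idea we borrow in Lemma 4.3. Smoothing the data with noise is familiar from generative modelling [1].

**Scope.** We study near-minimizers of the expected loss over all Borel feedbacks on a uniform grid. We make no claim about the convergence of stochastic gradient descent.

**Contributions.**

1. A necessary and sufficient condition on $(\lambda,h)$ for convergence at every feasible target (Theorem 3.1).
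2. A modified loss that converges without any such condition (Proposition 3.2).
3. For targets with a hard edge, in every dimension: the order of $\log\delta_h$, a sharp transition at $\lambda=\delta_h^{-2+o(1)}$, and the rate of energy blow-up beyond it (Theorem 3.3).

Section 2 sets up the discrete problem, Section 3 states the main results, and Section 4 contains the proofs.

**Notation.** We write $\phi_t$ for the density of $\mathcal N(0,tI_d)$, $G_t$ for convolution with $\phi_t$, and $\Gamma$ for a standard normal vector. The polynomials of degree at most $n$ form the space $\Pi_n$, on which $G_t=e^{t\Delta/2}$ is defined for all real $t$. The Chebyshev polynomials are $T_k$. Lebesgue measure is $|E|$, relative entropy is $H(\cdot\,|\,\cdot)$, the quadratic Wasserstein distance is $\mathcal W_2$, and $d_{\rm TV}(\nu,\mu)=\sup_E|\nu(E)-\mu(E)|$. Constants $C$ may change from line to line and do not depend on $h$ or $\lambda$. Limits are taken as $h\to0$, and $h$ is assumed small.

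## 2 The Euler–Maruyama problem

### 2.1 Setting

Fix $T,\sigma>0$, $c\ge0$, and laws $\mu_0,\mu$ with finite second moments. Let $\mathcal R:\mathcal P(\mathbb R^d)\to[0,\infty)$ be bounded and weakly continuous, as the kernel interaction of [15] is. We assume:

**(A)** $K(x,y)=\Phi(x-y)$, where $\Phi(x)=\int e^{\mathrm i\xi^{\mathsf T}x}\rho(\xi)d\xi$ is integrable and $\rho$ is even, positive and integrable.

The squared norm of the reproducing kernel Hilbert space $\mathcal H$ is a constant multiple of $\int|\hat f|^2/\rho$. For finite measures with characteristic functions $\tilde\nu,\tilde\mu$,
$$
\gamma_K(\nu,\mu)=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d(\nu-\mu)=\|\Phi*(\nu-\mu)\|_{\mathcal H}=\Big(\int|\tilde\nu-\tilde\mu|^2\rho\,d\xi\Big)^{1/2}.
$$
On $\mathcal P(\mathbb R^d)$ this metrizes weak convergence.

Let $P$ be the law of $X_0+\sigma B$ with $X_0\sim\mu_0$, on the time interval under consideration. We use the following facts [15, Lemma 4.7]. If $v$ is progressively measurable, the law $Q$ of $X_0+\int_0^\cdot v\,dt+\sigma B$ satisfies
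$$
\sigma^2H(Q|P)\le\tfrac12\,\mathbb E\int|v_t|^2dt.\tag{2.1}
$$
Conversely, each $Q$ with $Q_0=\mu_0$ and finite entropy has such a representation with equality. Hence
$$
H_c^*=\inf\{J_c(Q):Q_0=\mu_0,\ Q_T=\mu\},\qquad J_c(Q):=\sigma^2H(Q|P)+c\int_0^T\mathcal R[Q_t]dt.
$$
We call $\mu$ *feasible* if $H_c^*<\infty$. In that case $H(\mu|P_T)<\infty$. Since $P_T$ has a bounded density, $\mu$ has a density $m$ with $\int m\log_+m<\infty$. This condition is also sufficient for feasibility, by (4.1) below.

Put $h=T/q$, $t_k=kh$ and $\varepsilon=\sigma^2h$. For Borel maps $u=(u_0,\dots,u_{q-1})$ let
$$
X_{k+1}=X_k+hu_k(X_k)+\sigma(B_{t_{k+1}}-B_{t_k}),\qquad X_0\sim\mu_0.
$$
The terminal law is $\nu^u=G_\varepsilon\eta^u$, where $\eta^u=\mathcal L(X_{q-1}+hu_{q-1}(X_{q-1}))$. Define
$$
\mathcal E_h(u)=\frac h2\sum_{k=0}^{q-1}\mathbb E|u_k(X_k)|^2,\qquad A_h(u)=\mathcal E_h(u)+ch\sum_{k=1}^q\mathcal R[\mathcal L(X_k)],
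$$
$$
\mathcal J_h(u)=A_h(u)+\lambda\gamma_K(\nu^u,\mu)^2,\qquad V_h=\inf_u\mathcal J_h(u).\tag{2.2}
$$
When the energy is computed from the drifts actually applied, $\mathcal J_h$ is, up to normalization, the expected loss of [15, Algorithm 4.1].

### 2.2 Consistency

**Definition 2.1.** A *schedule* is a sequence of steps $h\downarrow0$ with weights $\lambda=\lambda_h\to\infty$. It is *consistent* for a feasible $\mu$ if $V_h\to H_c^*$. Feedbacks $u^h$ are *near-minimizers* if $\mathcal J_h(u^h)-V_h\to0$. We denote their terminal laws by $\nu^h$.

**Lemma 2.2 (Convergence of near-minimizers).** *If $\limsup V_h\le H_c^*<\infty$, then the schedule is consistent, and all near-minimizers satisfy*
$$
A_h(u^h)\to H_c^*,\qquad \lambda_h\gamma_K(\nu^h,\mu)^2\to0,\qquad d_{\rm TV}(\nu^h,\mu)\to0.
$$

*Proof.* See Section 4.1.

**Lemma 2.3 (Recovery of the constrained value).** *Let $\mu$ be feasible. Let $\eta_h=g_h\mu+\zeta_h$ be probability measures with $0\le g_h\le2$, $\zeta_h\ge0$, and*
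$$
\int|g_h-1|\,d\mu\to0,\qquad\int\big(\log(1/h)+|x|^2\big)d\zeta_h\to0.
$$
*Then there are feedbacks $u^h$ with terminal laws $G_\varepsilon\eta_h$ and $\limsup A_h(u^h)\le H_c^*$. In particular, the schedule is consistent if $\lambda_h\gamma_K(G_\varepsilon\eta_h,\mu)^2\to0$.*

*Proof.* See Section 4.2.

## 3 Coupling conditions and the transition

### 3.1 Arbitrary feasible targets

The following assumption holds for Gaussian kernels and for Matérn kernels of smoothness greater than $3$.

**(B)** $\int|\xi|^6\rho(\xi)d\xi<\infty$, and $\rho(\xi)\ge C^{-1}e^{-C|\xi|^2}$ for some $C$.

**Theorem 3.1 (Universal coupling condition).** *Assume (A) and (B), and fix $\mu_0,T,\sigma,c,\mathcal R$. A schedule is consistent for every feasible target if and only if*
$$
\limsup_{h\to0}\frac{\lambda_hh^2}{\log^2(1/h)}<\infty.\tag{3.1}
$$
*If (3.1) fails, there is a feasible target with $\limsup V_h=\infty$.*

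*Proof.* See Section 4.3.

The choice $\eta_h=\mu$ in Lemma 2.3 gives only the condition $\lambda_h=o(h^{-2})$. The logarithm in (3.1) comes from the finite entropy of the target.

**Proposition 3.2 (Unconditional consistency).** *Assume (A) and let $\mu$ be feasible.*

(i) *If $\mu=G_s\mu'$ for some $s>0$ and some law $\mu'$, every schedule is consistent.*

(ii) *Replace the penalty in (2.2) by $\lambda\gamma_K(\nu^u,G_\varepsilon\mu)^2$. Then every schedule is consistent, and the conclusions of Lemma 2.2 hold with this penalty.*

*Proof.* See Section 4.2.

Part (i) covers the Gaussian and bimodal targets in the experiments of [15]. Part (ii) amounts to adding independent $\mathcal N(0,\sigma^2hI_d)$ noise to each target sample.

### 3.2 Targets with a hard edge

**(C)** $K(x,y)=e^{-\alpha|x-y|^2}$. The density of $\mu$ vanishes outside a convex body $\Omega$ and lies between two positive constants on $\Omega$. Some nonzero polynomial $\varphi$ vanishes on $\partial\Omega$.

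Examples are uniform and truncated Gaussian laws on intervals, ellipsoids and convex polytopes. All targets satisfying (C) are feasible.

**Theorem 3.3 (Sharp transition).** *Assume (C) and fix $b>0$.*

(i) *The floor (1.1) satisfies $\log(1/\delta_h)\asymp h^{-1/4}\log(1/h)$.*

(ii) *Every schedule with $\lambda_h\le\delta_h^{-2+b}$ is consistent.*

(iii) *If $\lambda_h\ge\delta_h^{-2-b}$, all near-minimizers satisfy $\gamma_K(\nu^h,\mu)/\delta_h\to1$, $d_{\rm TV}(\nu^h,\mu)\to1$, and*
$$
\frac{\sigma^2}4\le\liminf\frac{\mathcal E_h(u^h)}{\log(1/h)}\le\limsup\frac{\mathcal E_h(u^h)}{\log(1/h)}\le\frac{d\sigma^2}4.
$$

*Proof.* See Sections 4.4–4.7.

*Remark 3.4.* Part (iii) places no upper bound on $\lambda_h$. Thus sending $\lambda\to\infty$ on each grid and then refining the grid gives infinite energy, whereas the opposite order gives $H_c^*$. The terminal MMD does not reveal this failure, since it decays faster than any power of $h$. For $d=1$ the proof shows that all but an arbitrarily small fraction of the mass lies on $O(h^{-1/4})$ intervals of length $O(\sqrt h\log(1/h))$.

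## 4 Proofs

### 4.1 Proof of Lemma 2.2

The compactness argument follows [15, Theorem 4.9]. Let $Q^h$ be the law of the continuous process with drift $u^h_k(X_k)$ on $[t_k,t_{k+1})$. By (2.1) the entropies $H(Q^h|P)$ are bounded, so $(Q^h)$ is tight. Take a subsequence converging weakly to $Q$.

Since $\lambda_h\to\infty$, we have $Q_T=\mu$. For each $t$ we have $Q^h_{h\lceil t/h\rceil}\to Q_t$, so the running costs converge to $c\int\mathcal R[Q_t]dt$. Lower semicontinuity of entropy gives
$$
H_c^*\le J_c(Q)\le\liminf A_h(u^h)\le\limsup\mathcal J_h(u^h)\le H_c^*.
$$
This proves consistency and the first two limits. It also shows that $H(Q^h|P)\to H(Q|P)$. With $\bar Q^h=(Q^h+Q)/2$,
$$
H(Q^h|\bar Q^h)+H(Q|\bar Q^h)=H(Q^h|P)+H(Q|P)-2H(\bar Q^h|P),
$$
and the right side has nonpositive upper limit. Pinsker's inequality gives $d_{\rm TV}(Q^h,Q)\to0$. Every subsequence has a further subsequence of this kind, so the limits hold along the whole schedule. ∎

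### 4.2 Proofs of Lemma 2.3 and Proposition 3.2

A continuous control can be executed on the grid with a delay of one step.

**Lemma 4.1.** *Let $S=T-h$. Let $Q$ be a finite-entropy law on $C([0,S];\mathbb R^d)$ with $Q_0=\mu_0$, and let $\eta$ be a law with finite second moment. There is a feedback $u$ with $\eta^u=\eta$, with $\mathcal L(X_k)=G_\varepsilon Q_{t_{k-1}}$ for $1\le k<q$, and with*
$$
\mathcal E_h(u)^{1/2}\le\sigma H(Q|P)^{1/2}+(2h)^{-1/2}\,\mathcal W_2(Q_S,\eta).
$$

*Proof.* Represent $Q$ by $Y=Y_0+\int v\,dt+\sigma B$ with equality in (2.1). The variable $Y_{t_{k-1}}+\sigma(B_{t_k}-B_{t_{k-1}})$ has law $\nu_k:=G_\varepsilon Q_{t_{k-1}}$, so
$$
\mathcal W_2(\nu_k,Q_{t_k})^2\le h\,\mathbb E\int_{t_{k-1}}^{t_k}|v_t|^2dt.
$$
Each $\nu_k$ has a density, so optimal transport from it is given by a map [3]. Take $u_0=0$. Let $\mathrm{id}+hu_k$ be the optimal map from $\nu_k$ to $Q_{t_k}$ for $1\le k\le q-2$, and from $\nu_{q-1}$ to $\eta$ for $k=q-1$. The triangle inequalities for $\mathcal W_2$ and for the Euclidean norm give the bound. ∎

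We also need a simple way to connect two measures. Let $S\in[T/2,T]$, $0\le r\le1$ and $\psi\ge0$, with $\int r\,d\mu_0=\int\psi\,dx=\theta>0$. Set
$$
Z_{r,\psi}=\frac{r(X_0)\,\psi(X_S)}{\theta\,\phi_{\sigma^2S}(X_S-X_0)}.
$$
Under $Z_{r,\psi}P$ the endpoints have joint measure $\theta^{-1}(r\mu_0)\otimes(\psi\,dx)$. Therefore
$$
\int Z_{r,\psi}\log Z_{r,\psi}\,dP\le\theta\log\frac1\theta+\int\psi\log_+\psi\,dx+C\int(1+|x|^2)(r\,d\mu_0+\psi\,dx).\tag{4.1}
$$

*Proof of Lemma 2.3.* Fix a finite-entropy path law $Q$ from $\mu_0$ to $\mu$, and let $Y\sim Q$. By a diagonal argument it suffices to achieve $\limsup A_h\le J_c(Q)$. Put $S=T-h$ and $s=\sqrt h$.

We first shorten the horizon. Let $Q'$ be the law of the path that is a Brownian bridge from $Y_0$ to $Y_s$ on $[0,s-h]$, and equals $Y_{t+h}$ for $t\in[s-h,S]$. Its entropy is that of $(Y_0,Y|_{[s,T]})$ relative to a Brownian reference whose first increment has duration $s-h$ instead of $s$. Since $\mathbb E|Y_s-Y_0|^2\le Cs$,
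$$
H(Q'|P)-H(Q|P)\le\mathbb E\log\frac{\phi_{\sigma^2s}}{\phi_{\sigma^2(s-h)}}(Y_s-Y_0)\le\frac{h\,\mathbb E|Y_s-Y_0|^2}{2\sigma^2s(s-h)}\to0.
$$

Next we change the terminal law. Write $Z'=dQ'/dP$ and $\theta=\int(1-g_h)_+d\mu\to0$. Let $r\mu_0$ be the initial marginal of $(1-g_h)_+(X_S)Q'$, and put $\psi=(g_h-1)_+m+G_\varepsilon\zeta_h$. Both have mass $\theta$. Define
$$
Q''=\big[(g_h\wedge1)(X_S)Z'+Z_{r,\psi}\big]P,
$$
or $Q''=Q'$ if $\theta=0$. Its end marginals are $\mu_0$ and $g_h\mu+G_\varepsilon\zeta_h$. Convexity of $x\log x$, with weights $1-\theta$ and $\theta$, gives
$$
H(Q''|P)\le\int(g_h\wedge1)(X_S)\log Z'\,dQ'+\int Z_{r,\psi}\log Z_{r,\psi}\,dP+o(1).
$$
By Jensen's inequality $\int(1-g_h)_+(X_S)\log(1/Z')\,dQ'\le\theta\log(1/\theta)$. So the first integral is at most $H(Q'|P)+o(1)$. The second is at most $o(1)$ by (4.1), dominated convergence, and
$$
\int\psi\log_+\psi\le\int(g_h-1)_+\,m\log_+(2m)+C\zeta_h(\mathbb R^d)\log(1/h)\to0.
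$$

Finally, $\mathcal W_2(Q''_S,\eta_h)^2\le d\varepsilon\zeta_h(\mathbb R^d)=o(h)$. Lemma 4.1 gives feedbacks with $\limsup\mathcal E_h\le\sigma^2H(Q|P)$. Since $d_{\rm TV}(Q'',Q')\le\theta$, we have $\mathcal L(X_{\lceil t/h\rceil})\to Q_t$ for $0<t<T$, and the running costs converge. ∎

*Proof of Proposition 3.2.* For (i), apply Lemma 2.3 to $\eta_h=G_{s-\varepsilon}\mu'\le(1-\varepsilon/s)^{-d/2}\mu$. For (ii), apply it to $\eta_h=\mu$. The penalty vanishes in both cases. The proof of Lemma 2.2 applies in (ii) because $G_\varepsilon\mu\to\mu$. ∎

### 4.3 Proof of Theorem 3.1

*Sufficiency.* Put $L=\log(1/\varepsilon)$. Consider the weakly compact convex set of $w\in L^2(\mu)$ with $|w|\le\sqrt\varepsilon$ and $\int w\,d\mu=0$. By Lemma 2.3 it suffices to find such a $w$ with $\gamma_K(G_\varepsilon((1+w)\mu),\mu)=o(\varepsilon/L)$.

By (B) and the Cauchy–Schwarz inequality, the unit ball of $\mathcal H$ is bounded in $C_b^3$. Uniformly on that ball,
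$$
\int(1+w)G_\varepsilon f\,d\mu-\int f\,d\mu=\frac\varepsilon2\int\Delta f\,d\mu+\int wf\,d\mu+O(\varepsilon^{3/2}).
$$
The minimum of $\int wf\,d\mu$ over $w$ is $-\sqrt\varepsilon\int|f-a_f|d\mu$, where $a_f$ is a $\mu$-median of $f$. The minimax theorem [16] yields
$$
\min_w\gamma_K\big(G_\varepsilon((1+w)\mu),\mu\big)\le\sup_{\|f\|_{\mathcal H}\le1}\Big[\frac\varepsilon2\int\Delta f\,d\mu-\sqrt\varepsilon\int|f-a_f|\,d\mu\Big]+C\varepsilon^{3/2}.
$$
The bracket can be positive only if $\int|f-a_f|d\mu\le C\sqrt\varepsilon$. It remains to show that $\int|\Delta f|d\mu=o(1/L)$ uniformly over such $f$.

We have $\mu(|f-a_f|>\varepsilon^{1/4})\le C\varepsilon^{1/4}$ and $\mu(|x|>L)\le CL^{-2}$. It therefore suffices to prove $\mu(E_i)=o(1/L)$ for
$$
E_i=\{|x|\le L,\ |f-a_f|\le\varepsilon^{1/4},\ |\partial_i^2f|>\varepsilon^{1/24}\}.
$$
Cut each line in direction $i$ into intervals of length $\varepsilon^{1/24}/C$. On an interval meeting $E_i$, the $C^3$ bound gives $|\partial_i^2f|\ge\varepsilon^{1/24}/2$. By uniform convexity or concavity, the part of that interval where $|f-a_f|\le\varepsilon^{1/4}$ has length at most $C(\varepsilon^{1/4-1/24})^{1/2}$. Summing over intervals and lines gives $|E_i|\le CL^d\varepsilon^{1/16}$. Hence
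$$
\mu(E_i)\le\varepsilon^{-1/32}|E_i|+\frac{32}L\int_{\{m>\varepsilon^{-1/32}\}}m\log m\,dx=o(1/L).
$$

*Necessity.* Suppose (3.1) fails. Choose a subsequence, indexed by $j\ge1$, on which $L_j=\log(1/\varepsilon_j)$ satisfies
$$
L_1\ge4,\qquad L_{j+1}\ge4L_j,\qquad\lambda_j\varepsilon_j^2\ge8^jL_j^2.
$$
Let $\mu$ put mass $a_j=2^{-j}/L_j$ uniformly on the ball of radius $\varepsilon_j$ about $x_j=(R\sqrt{L_j},0,\dots,0)$, where $R$ is a large constant. Put the remaining mass uniformly on the unit ball. Since $\sum a_jL_j<\infty$, both the second moment and $\int m\log_+m$ are finite. So $\mu$ is feasible.

Let $g(x)=|x|^2e^{-\beta|x|^2}$. By (B), $g$ and $\Delta g$ belong to $\mathcal H$ for small $\beta>0$. Thus the functions $f_j=(g-\frac{\varepsilon_j}2\Delta g)(\cdot-x_j)$ are bounded in $\mathcal H$. They satisfy:

- $G_{\varepsilon_j}f_j=g(\cdot-x_j)+O(\varepsilon_j^2)\ge-C\varepsilon_j^2$ everywhere;
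- $f_j\le-d\varepsilon_j+C\varepsilon_j^2$ on the $j$th ball;
- $|f_j|\le C\varepsilon_j^2$ on the other balls if $R$ is large, because these lie at distance at least $\frac R2\sqrt{L_j}-1$ from $x_j$.

Hence $\int f_j\,d(G_{\varepsilon_j}\eta-\mu)\ge da_j\varepsilon_j-C\varepsilon_j^2$ for every law $\eta$. Since $\varepsilon_j=o(a_j)$, for large $j$ we obtain $V_{h_j}\ge\lambda_ja_j^2\varepsilon_j^2/C\ge2^j/C$. ∎

### 4.4 Polynomial estimates and the MMD projection

From now on assume (C). Write $\delta=\delta_h$, and for polynomials $p$ put
$$
\|p\|=\int|p|\,d\mu,\qquad\Lambda(p)=\int G_{-\varepsilon}p\,d\mu.
$$
Thus $G_\varepsilon\eta$ and $\mu$ have the same moments up to degree $n$ exactly when $\int p\,d\eta=\Lambda(p)$ on $\Pi_n$. Fix $R\ge1$ with $\Omega\subset\{|x|\le R/2\}$, and let $U=[-R,R]^d$.

We use three classical facts about $p\in\Pi_n$.

- *Markov–Bernstein* [5, §8.4]. In $L^1[-1,1]$, $\|p'\|_1\le Cn^2\|p\|_1$ and $\|\sqrt{1-x^2}\,p'\|_1\le Cn\|p\|_1$.
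- *Remez* [4]. For measurable $E\subset U$, $\sup_U|p|\le(4d|U|/|E|)^n\sup_E|p|$.
- *Tube bound* [17]. If $p\ne0$ and $nr\le1$, the $r$-neighbourhood of $U\cap\{p=0\}$ has volume at most $Cnr$.

Expanding in products of Chebyshev polynomials shows that the Taylor coefficients of $p$ at any point of $U$ have absolute sum at most $C^n\sup_U|p|$. Applying the Remez inequality on $\Omega\cap\{|p|\le2\|p\|\}$, we get
$$
|p(z)|\le C^n(1+|z|)^n\|p\|,\qquad z\in\mathbb C^d.\tag{4.2}
$$

If $\|f\|_{\mathcal H}\le1$ and $|v|=1$, then $|\partial_v^if|^2\le\int(v^{\mathsf T}\xi)^{2i}\rho\,d\xi\le(Ci)^i$. So the homogeneous Taylor terms $f_i$ of $f$ at $0$ satisfy $|f_0|\le1$ and
$$
|f_i(x)|\le(C|x|^2/i)^{i/2},\qquad\Big|f(x)-\sum_{i<n}f_i(x)\Big|\le(C|x|^2/n)^{n/2},\qquad x\in\mathbb R^d.\tag{4.3}
$$

**Lemma 4.2.** *There are numbers $\omega_j\to0$, with $\omega_0=1$, such that every $p\in\Pi_n$ divisible by $\varphi^j$ satisfies*
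$$
\|G_{\pm\varepsilon}p-p\|\le\omega_j\big(e^{C\varepsilon n^4}-1\big)\|p\|.
$$

*Proof.* First let $g$ be a univariate polynomial of degree at most $n$ vanishing to order $j\ge2$ at $\pm1$. On $\{1-|x|\ge\sqrt j\,n^{-2}\}$, Bernstein's inequality bounds $\int|g'|$ by $Cj^{-1/4}n^2\|g\|_1$. On the rest of $[-1,1]$, Taylor's formula at the nearer endpoint and Markov's inequality bound it by
$$
\frac{(\sqrt j\,n^{-2})^{j-1}}{(j-1)!}\|g^{(j)}\|_1\le\frac{C^jj^{(j-1)/2}}{(j-1)!}\,n^2\|g\|_1.
$$
Thus $\|g'\|_1\le C\omega_jn^2\|g\|_1$ with $\omega_j\to0$. For $j\le1$ this holds with $\omega_j=1$.

Since $\Omega$ is bounded and contains a ball, there are $r_0>0$ and a finite set of directions with the following property: through each point of $\Omega$, some $d$ linearly independent directions of the set give chords of length at least $r_0$. The restriction of $p$ to a chord vanishes to order $j$ at both ends. Applying the univariate bound on these chords and using Fubini's theorem gives $\|\nabla p\|\le C\omega_jn^2\|p\|$.

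Using the case $j=0$ for all further derivatives, we get $\|\Delta^ip\|\le\omega_j(Cn^4)^i\|p\|$ for $i\ge1$. Now sum the exponential series. ∎

**Lemma 4.3.** *The infimum (1.1) is positive and is attained at a compactly supported law $\eta_*$. Put*
$$
\nu_*=G_\varepsilon\eta_*,\quad f_*=\Phi*(\nu_*-\mu),\quad F=G_\varepsilon f_*,\quad a=-\min F,\quad\ell=\log\delta^{-2}.
$$
*Then, for every law $\eta$,*
$$
\gamma_K(G_\varepsilon\eta,\mu)^2\ge\delta^2+2\int(F+a)\,d\eta,\qquad\int(f_*+a)\,d\mu=-\delta^2.\tag{4.4}
$$
*For $p\in\Pi_n$ with $n\le\ell$,*
$$
\Big|\int p\,d\eta_*-\Lambda(p)\Big|\le\delta\,(C\ell)^{(n+d)/2}\|p\|.\tag{4.5}
$$

*Proof.* Since $\mathcal H\subset C_0(\mathbb R^d)$, the objective in (1.1) is vaguely lower semicontinuous. It therefore has a minimizer $\eta_*$ among subprobability measures. We have
$$
\gamma_K(G_\varepsilon\eta,\mu)^2=\|f_*\|_{\mathcal H}^2+2\int F\,d(\eta-\eta_*)+\gamma_K(G_\varepsilon\eta,\nu_*)^2,
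$$
so $\eta_*$ also minimizes $\int F\,d\eta$ among subprobabilities.

As $\mu$ has compact support, $\nu_*\ne\mu$ and $F\not\equiv0$. Also $\int F\,dx=(\eta_*(\mathbb R^d)-1)\int\Phi\,dx\le0$. Hence $a>0$, and $\eta_*$ is a probability measure on the compact set $\{F=-a\}$. This gives $\delta>0$ and the first part of (4.4). The second part follows from $\delta^2=\int f_*\,d(\nu_*-\mu)=-a-\int f_*\,d\mu$. Note that $\delta\le\gamma_K(G_\varepsilon\mu,\mu)\to0$.

We next bound the support of $\eta_*$. We have $F_-\le G_\varepsilon(\Phi*\mu)\le Ce^{-|x|^2/C}$, $F_-\le a$ and $\int F\,dx=0$. Thus $\int|F|dx=2\int F_-dx\le C\sqrt a$. Taking Fourier transforms gives $\rho\,|\tilde\nu_*-\tilde\mu|\le C\sqrt a\,e^{\varepsilon|\xi|^2/2}$, and so
$$
\delta^2\le2^{3/2}\int\rho^{1/2}\big(\rho\,|\tilde\nu_*-\tilde\mu|\big)^{1/2}d\xi\le Ca^{1/4}.
$$
On the support of $\eta_*$ we get $\delta^8/C\le a\le Ce^{-|x|^2/C}$, that is, $|x|^2\le C\ell$. Consequently, for a larger constant $C'$, we have $|F(x)|\le\delta e^{-|x|^2/C'}$ when $|x|^2\ge C'\ell$. Everywhere, $|F|\le\|f_*\|_{\mathcal H}=\delta$.

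With $s=2\varepsilon+1/(2\alpha)$ we have $F=(\pi/\alpha)^{d/2}G_{s-\varepsilon}(\nu_*-\mu)$. Therefore
$$
\int p\,d\eta_*-\Lambda(p)=(\alpha/\pi)^{d/2}\int F\,G_{-s}p\,dx.
$$
By (4.2), $|G_{-s}p(x)|=|\mathbb E\,p(x+\mathrm i\sqrt s\,\Gamma)|\le C^n(|x|+\sqrt\ell)^n\|p\|$. Integrating against the two bounds on $F$ proves (4.5). ∎

### 4.5 Proof of Theorem 3.3(i)

*Upper bound on $\delta$.* Take an even $n\asymp\varepsilon^{-1/4}$ so small that Lemma 4.2 gives $|\Lambda(p)-\int p\,d\mu|\le\|p\|$ on $\Pi_n$. The Hahn–Banach theorem in $L^1(\mu)$ gives $w$ with $|w|\le1$ and $\Lambda(p)=\int p(1+w)d\mu$ on $\Pi_n$. So $G_\varepsilon((1+w)\mu)$ is a law with the same moments as $\mu$ up to degree $n$. By (4.3), $\delta\le(C/n)^{n/2}$. Hence $\ell\ge\varepsilon^{-1/4}\log(1/\varepsilon)/C$.

*Lower bound on $\delta$.* We construct a nonnegative polynomial on which $\Lambda$ is negative. Let $s=s(x)$ be an affine function of $x_1$ mapping $\Omega$ onto $[0,2]$. A homothety about a point of $\Omega$ with $s=0$ shows that $\mu(s\le2^it)\le C2^{id}\mu(s\le t)$ for $t>0$ and $i\ge0$. Put
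$$
e(s)=\Big(\frac{1-T_k(1-s)}{k^2s}\Big)^{2d+2},\qquad I=\int e\,d\mu.
$$
Here $k\asymp\varepsilon^{-1/4}$ is chosen so that the factor in Lemma 4.2 is at most $1/6$ in degree $(2d+2)k$.

The quotient in parentheses lies in $[0,\min\{1,2/(k^2s)\}]$ on $[0,2]$. It is at least $5/6$ on $[0,k^{-2}]$, since $|T_k''|\le k^4/3$ on $[-1,1]$. For $s<0$ it is at least $1$ and increases with $|s|$, by convexity of $T_k$ on $[1,\infty)$.

Summing over dyadic ranges of $k^2s$ gives $\int k^2s\,e\,d\mu\le MI/2$, with a constant $M\ge8$ independent of $k$. For an integer $\tau$ to be fixed, define
$$
p_1=e(s)(M-k^2s),\qquad p_2=e(s)\,T_{\tau k}(1-s)^2.
$$
Then $\int p_1d\mu\ge MI/2$ and $\|p_1\|\le3MI/2$, so $\Lambda(p_1)\ge MI/4\ge2I$. Also $p_2\ge0$ and $\int p_2\,d\mu\le I$.

We claim that $G_\varepsilon p_2\ge p_1$ on $\mathbb R^d$ for a suitable constant $\tau$. This is clear where $k^2s\ge M$, so let $k^2s<M$. The operator $G_\varepsilon$ adds to $s$ a Gaussian variable with standard deviation of order $k^{-2}$. With probability at least some constant $\pi_0>0$, the new value $s'$ is at most $s-2M/k^2$. In that case $s'<\min\{s,0\}$, so $e(s')\ge e(s)$. Moreover,
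$$
T_{\tau k}(1-s')^2\ge\tau^2k^2|s'|\ge\tau^2(M-k^2s).
$$
The claim follows once $\pi_0\tau^2\ge1$.

The polynomial $p=G_\varepsilon p_2-p_1$ is thus nonnegative, has degree at most $C\varepsilon^{-1/4}\le\ell$, and satisfies $\Lambda(p)\le-I$. Lemma 4.2 gives $\|p\|\le CI$. By (4.5), $1\le\delta(C\ell)^{C\varepsilon^{-1/4}}$. Hence $\ell/\log\ell\le C\varepsilon^{-1/4}$, which completes the proof. ∎

For the remaining parts put $D=\ell/\log\ell$. We have shown that $D\asymp\varepsilon^{-1/4}$. Directly from the definition,
$$
\ell^{D/2}=\delta^{-1},\qquad D^{D/2}=\delta^{-1+o(1)},\qquad C^D=\delta^{-o(1)}.\tag{4.6}
$$
By Lemma 4.2, the operators $G_{\pm\varepsilon}$ are uniformly bounded for $\|\cdot\|$ in degrees up to $4D$.

### 4.6 Proof of Theorem 3.3(ii)

We keep $\eta_*$ near the zero set of $\varphi$ and use a small perturbation of $\mu$ elsewhere. Normalize $|\varphi|\le1$ on $\Omega$. Fix a large integer $j$, and put
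$$
\chi=(1-\varphi^{2j})^{2k},\qquad k=\lceil\sqrt D\rceil,\qquad n=2\lceil D/2\rceil.
$$
Then $\chi\ge0$ on $\mathbb R^d$, $\chi\le1$ on $\Omega$, and $\deg\chi=O(\sqrt D)$. Also $1-\chi$ is divisible by $\varphi^{2j}$. The Remez inequality for $\varphi$ gives, for some $\kappa_j>0$,
$$
\|\chi\|\le\mu(\varphi^{2j}\le k^{-1/2})+e^{-2\sqrt k}=O(h^{\kappa_j}).\tag{4.7}
$$

Apply Lemma 4.2 and the Hahn–Banach theorem on the subspace $(1-\chi)\Pi_n$. This gives $w$ with $|w|\le C\omega_{2j}\le1/2$, where $C$ is independent of $j$, such that
$$
\Lambda((1-\chi)p)=\int(1-\chi)p\,(1+w)\,d\mu,\qquad p\in\Pi_n.
$$
Define the positive measure
$$
\bar\eta=(1-\chi)(1+w)\mu+\chi\eta_*.
$$
For $p\in\Pi_i$ with $i\le n$, we have $\int p\,d\bar\eta-\Lambda(p)=\int\chi p\,d\eta_*-\Lambda(\chi p)$. We apply this to $G_\varepsilon p$ and use (4.5), together with $(C\ell)^{(\deg\chi+d)/2}=\delta^{-o(1)}$. The result, uniformly in $i\le n$, is
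$$
\Big|\int p\,d(G_\varepsilon\bar\eta-\mu)\Big|\le\delta^{1-o(1)}(C\ell)^{i/2}\|p\|,\qquad p\in\Pi_i.
$$
Use this bound for the Taylor terms in (4.3), and for $|x|^n$ in the remainder. We get
$$
\gamma_K(G_\varepsilon\bar\eta,\mu)\le\delta^{1-o(1)}\Big(1+\sum_{i=1}^n(C\ell/i)^{i/2}\Big)+(C/n)^{n/2}\le\delta^{1-o(1)}.
$$
The last step uses (4.6) and the fact that the sum is at most $\exp(O(D\log\log\ell))=\delta^{-o(1)}$.

Taking $p=1$ shows that the mass of $\bar\eta$ is within $\delta^{1-o(1)}$ of $1$. Its normalization $\eta_h=g_h\mu+\zeta_h$, with $\zeta_h$ proportional to $\chi\eta_*$, therefore satisfies
$$
\lambda_h\gamma_K(G_\varepsilon\eta_h,\mu)^2\le\delta^{b-o(1)}\to0.
$$
Moreover $0\le g_h\le2$ and $\limsup\int|g_h-1|d\mu\le C\omega_{2j}$. By (4.5) and (4.7),
$$
\int(1+|x|^2)\,d\zeta_h\le C\|\chi\|+\delta^{1-o(1)}=O(h^{\kappa_j}).
$$
Letting $j\to\infty$ sufficiently slowly as $h\to0$, we meet all the hypotheses of Lemma 2.3. ∎

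### 4.7 Proof of Theorem 3.3(iii)

We may assume $b\le1$.

*Step 1: the cost of reaching the projection.* By (4.5) and (4.6), $|\int p\,d\eta_*|\le C\|p\|$ in degrees up to $D/2$. So $\eta_*$ has bounded second moment. Testing with $|x|^{2\lfloor D/4\rfloor}$ gives $\eta_*(U^c)\le C2^{-D/2}$.

Let $j$ be the largest odd integer not exceeding $D/(4d)$. For $x\in U$, test with
$$
p(z)=\prod_{i=1}^d\Big(\frac{T_j(y_i)}{jy_i}\Big)^2,\qquad y_i=\frac{z_i-x_i}{2R}.
$$
Since $|T_j(y)|=|\sin(j\arcsin y)|$ on $[-1,1]$, we have $\|p\|\le Cj^{-d}$, and $p\ge1/C$ when $\max_i|z_i-x_i|\le1/j$. Hence every cube of side $1/j$ has $\eta_*$-mass at most $Cj^{-d}$. As $1/j\ge\sqrt\varepsilon$, the density of $\nu_*$ is at most $Cj^{-d}\varepsilon^{-d/2}\le C\varepsilon^{-d/4}$.

Apply (4.1) with $r=1$ and $\psi$ equal to this density. Then apply Lemma 4.1 with $\eta=\eta_*$, noting that $\mathcal W_2(\nu_*,\eta_*)^2\le d\varepsilon$. We obtain a feedback with terminal law $\nu_*$ and energy at most $(\frac{d\sigma^2}4+o(1))\log(1/h)$. Since $\mathcal R$ is bounded, comparison with this feedback gives
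$$
\mathcal E_h(u^h)+\lambda_h\big(\gamma_K(\nu^h,\mu)^2-\delta^2\big)\le\Big(\frac{d\sigma^2}4+o(1)\Big)\log\frac1h.\tag{4.8}
$$
Both terms on the left are nonnegative. This proves the upper energy bound and $\gamma_K(\nu^h,\mu)/\delta\to1$. In particular, $\eta:=\eta^{u^h}$ converges weakly to $\mu$.

*Step 2: concentration on a polynomial sublevel set.* By (4.4) and (4.8), $\int(F+a)d\eta\le C\delta^{2+b}\log(1/h)$. Since $F+a\ge0$, it follows that $\eta(F+a>\delta^{2+b/2})\to0$.

Let $n=\lceil3D\rceil$, and let $p_0$ be the Taylor polynomial of $f_*+a$ of degree $n-1$. By (4.3), (4.6) and $\varepsilon n\le1$,
$$
|f_*+a-p_0|+|F+a-G_\varepsilon p_0|\le\delta(C/n)^{n/2}=\delta^{4+o(1)}\quad\text{on }U.
$$
The second identity in (4.4) now gives $\delta^2/2\le\|p_0\|\le C\|G_\varepsilon p_0\|$. Put $p=G_\varepsilon p_0/\sup_U|G_\varepsilon p_0|$. Then $|p|\le C\delta^{b/2}$ on $U\cap\{F+a\le\delta^{2+b/2}\}$. Since $\delta=n^{-n(1/6+o(1))}$, we conclude that
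$$
\sup_U|p|=1,\qquad\eta\big(U\cap\{|p|\le n^{-\beta n}\}\big)\to1,\qquad\beta:=b/13.\tag{4.9}
$$

*Step 3: the volume of the sublevel set.* Fix $\kappa\in(0,1)$ and put $\vartheta=\beta/(2d+8)$. Let $C_0^n$ bound the absolute sum of the Taylor coefficients of $p$ at every point of $U$. Divide $U$ into closed cubes of a fixed side $\varrho<1$ with $C_0\varrho^\vartheta\le\kappa/2$. Call a cube *good* if $\sup|p|\ge\kappa^n$ on it.

By the Remez inequality the other cubes have total volume at most $C\kappa$. Let $E$ be the set of points of good cubes at which $|p|\le n^{-\beta n}$. The partition is fixed and $\eta\to\mu$ weakly, so (4.9) gives
$$
\eta(E)\ge1-C\kappa-o(1).
$$

Let $x\in E$, and expand $p$ at $x$ on a good cube containing $x$. The terms of order greater than $\vartheta n$ contribute at most $(\kappa/2)^n$. So some partial derivative of order at most $\vartheta n$ has absolute value at least $\kappa^n/(2(n+1)^d)$ at $x$.

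Suppose that $|\partial_ig(x)|\le n^{d+4}|g(x)|$ for every $i$ and every partial derivative $g$ of $p$, including $p$ itself. Then all derivatives of order at most $\vartheta n$ would be bounded at $x$ by $n^{(d+4)\vartheta n}|p(x)|\le n^{-\beta n/2}$. This is impossible for large $n$. Hence
$$
E\subset\bigcup_{g,i}\big\{x\in U:|\partial_ig(x)|>n^{d+4}|g(x)|\big\}.
$$
On a line in direction $i$, the ratio $|\partial_ig/g|$ is at most $n$ divided by the distance to the complex zeros of the restriction of $g$. So each set in the union meets such a line in length at most $2n^{-d-2}$. There are at most $d(n+1)^d$ sets, and therefore $|E|\le Cn^{-2}$.

*Step 4: the last noise increment.* Put $r=\sqrt\varepsilon\log(1/\varepsilon)$, and let $E^r$ be the $r$-neighbourhood of $E$. The boundary of $E$ lies in the union of the zero set of $p^2-n^{-2\beta n}$ and the faces of the fixed partition. The tube bound gives
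$$
|E^r|\le Cn^{-2}+Cnr\le C\varepsilon^{1/4}\log(1/\varepsilon).
$$
On the other hand,
$$
\nu^h(E^r)\ge\eta(E)\,\mathbb P(\sqrt\varepsilon\,|\Gamma|<r)\ge1-C\kappa-o(1).
$$
Both $\mu$ and $P_T$ have bounded densities. Hence $\liminf d_{\rm TV}(\nu^h,\mu)\ge1-C\kappa$. By (2.1) and data processing for the event $\{X_T\in E^r\}$,
$$
\frac{\mathcal E_h(u^h)}{\sigma^2}\ge\nu^h(E^r)\log\frac1{P_T(E^r)}-\log2\ge\frac{1-C\kappa-o(1)}4\,\log\frac1h.
$$
Letting $\kappa\downarrow0$ completes the proof. ∎

## 5 Conclusion

The time step limits the terminal penalty. The condition $\lambda=O(h^{-2}\log^2(1/h))$ is exactly what guarantees convergence of the values for all feasible targets. For the Gaussian kernel and a target with a hard edge, convergence persists up to $\lambda=\delta_h^{-2+o(1)}$. Beyond that weight the optimal terminal law concentrates on a set of vanishing volume and the energy diverges. Comparing the terminal law with $\mu*\mathcal N(0,\sigma^2hI_d)$ removes both restrictions.

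**Future directions.** We have not determined whether $\log(1/\delta_h)/(h^{-1/4}\log(1/h))$ has a limit, nor what happens inside the window $\lambda=\delta_h^{-2+o(1)}$. For $d\ge2$, the energy constant in Theorem 3.3(iii) may depend on the shape of $\Omega$.
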